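# Restart-free acceleration of the fixed-point proximity algorithm for ℓ0 wavelet inpainting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Xu and Zeng proved that their fixed-point proximity algorithm for $\ell_0$ inpainting of orthogonal wavelet coefficients converges to a local minimizer when its parameter $\alpha$ lies in $(0,1)$ and no momentum is used. We extend this theorem to $\alpha\in(0,1]$ and to an inertial iteration that selects the support first and extrapolates afterwards. For $\alpha<1$ the momentum weights may be arbitrary in $[0,1]$. For $\alpha=1$ we fix a rule for ties and impose a summability condition, which the FISTA weights satisfy and which is necessary for positive nondecreasing weights. No restart, safeguard or boundedness assumption is used. With the FISTA weights the objective values converge at the rate $O(k^{-2})$, and at the rate $O(k^{-6})$ or faster for all but finitely many noise levels. For $\alpha=1$ and all but countably many envelope parameters, the limit also minimizes the Moreau envelope model locally. We further prove that the original FISTA-like scheme, which extrapolates first, converges for $\alpha\le4/7$, and that it can cycle for $\alpha=0.99$ with a constant weight.

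## 1. Introduction

Wavelet inpainting restores an image after some of its wavelet coefficients have been lost. For an image $u\in\mathbb R^n$, the data are
$$f=PWu+\omega,$$
where $W$ is an orthogonal wavelet matrix, $P$ consists of $p$ rows of the identity matrix, and $\omega$ is noise. Total variation [8] and framelet sparsity [7] are standard priors for inpainting, and the $\ell_0$ norm of framelet coefficients was used for restoration in [23].

Shen, Xu and Zeng [13] replaced the $\ell_0$ norm by its Moreau envelope and alternated hard thresholding with a projection. Their main theorem states that, for $\alpha\in(0,1)$, the objective decreases, the support is eventually constant, and the iterates converge to a local minimizer of a two-variable model. Its proof belongs to the theory of iterative hard thresholding [4,11]. It gives no rate and does not cover the FISTA-like schemes used in their experiments. Later work developed a two-stage algorithm that applies FISTA to a related convex problem [21], and treated Fourier data [17] and inexact steps [9].

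Convergence results for accelerated hard thresholding commonly restrain the momentum. The methods of [2,22] keep the weights away from $1$ and discard an extrapolation that fails a test. The method of [19] attains the Nesterov rate in a regime where the support can only shrink. Wu, Bian and Xue [15] allow weights tending to $1$ and obtain the rate $o(k^{-2})$ for level-bounded losses, but recompute a step with a smaller weight when the support changes. Dry friction [16] gives convergence to an approximate local minimizer.

We show that the full FISTA weights can be kept at every step if the support is selected before the momentum is added. Our main result, Theorem 1, contains the theorem of [13] as the case of zero weights and $\alpha<1$. The difficult case is $\alpha=1$. There the term that charges a fixed cost for each change of support in the proof of [13] is absent, and the damping may also vanish. Lemmas 4–6 replace that argument.

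Section 2 describes the model and Section 3 the algorithm. Convergence and rates are proved in Section 4. Section 5 treats the original FISTA-like scheme and more general convex losses. Section 6 examines sharpness, and Section 7 concludes.

## 2. The inpainting model

This section recalls the model of [13] and establishes the properties of its convex part that we need.

Throughout, $W$ is any orthogonal matrix, $D\in\mathbb R^{q\times n}$ satisfies $D^\top D=I$, and $X:=DW^\top$, so that $X^\top X=I$. The norm $\|\cdot\|$ is Euclidean. For $\sigma\ge0$ and $\beta>0$, let $C:=\{y:\|Py-f\|\le\sigma\}$, with indicator function $\iota_C$. The Moreau envelope model is
$$\min_y\ J(y):=\sum_{i=1}^q\min\Big\{\frac{(Xy)_i^2}{2\beta},1\Big\}+\iota_C(y),\tag{1}$$
and its two-variable form is
$$\min_{z,y}\ G(z,y):=\frac1{2\beta}\|z-Xy\|^2+\|z\|_0+\iota_C(y).\tag{2}$$

Put $K:=XC$, $A:=I-XX^\top$ and $B:=PX^\top$. Let $\Pi_C,\Pi_K$ be the projections onto $C,K$, and define
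$$E(z):=\tfrac12\operatorname{dist}(z,K)^2=\tfrac12\|Az\|^2+\tfrac12(\|Bz-f\|-\sigma)_+^2 .$$
Then $z-\nabla E(z)=\Pi_Kz=X\Pi_C(X^\top z)$, and
$$G(z,y)\ge E(z)/\beta+\|z\|_0,\quad\text{with equality for }y=\Pi_C(X^\top z).\tag{3}$$

Call $F:\mathbb R^q\to\mathbb R$ *admissible* if it is convex, has a $1$-Lipschitz gradient, is invariant under translations by a subspace $\mathcal L$, and is coercive on $\mathcal L^\perp$. The function $E$ is admissible, with $\mathcal L=\ker A\cap\ker B$.

For $S\subset\{1,\dots,q\}$, let $\mathbb R^S$ be the space of vectors supported in $S$, and let $z_S$ be the projection of $z$ onto it. Put $N_S:=\mathcal L\cap\mathbb R^S$. An admissible $F$ is coercive on $\mathbb R^S\cap N_S^\perp$, so it attains its minimum $\mu_S$ over $\mathbb R^S$ on a nonempty set $M_S$. Fix $\bar z^S\in M_S$ and put $r^S:=-\nabla F(\bar z^S)$. This vector vanishes on $S$. Below, $c$ denotes positive constants that may change from line to line.

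**Lemma 1.** *Let $F$ be admissible and $T:=I-\nabla F$. Then:*

(i) $\|Tz'-Tz\|^2\le\langle Tz'-Tz,z'-z\rangle$.

(ii) $2F(z')+\|Tz'-Tz\|^2\le2F(z)+\|z'-Tz\|^2-\|z-Tz\|^2$.

(iii) *On each sublevel set of $F$ in $\mathbb R^S$,*
$$\tfrac12\|\nabla F(z)+r^S\|^2\le F(z)-\mu_S\le\|\nabla F(z)_S\|\operatorname{dist}(z,M_S)\le c\|\nabla F(z)_S\|.$$

*Proof.* By [12, Theorem 2.1.5], a convex $\varphi$ with $1$-Lipschitz gradient satisfies
$$\varphi(z')\ge\varphi(z)+\langle\nabla\varphi(z),z'-z\rangle+\tfrac12\|\nabla\varphi(z')-\nabla\varphi(z)\|^2,$$
and $\frac12\|\cdot\|^2-F$ is such a function. This gives (ii). Adding (ii) to its version with $z,z'$ exchanged gives (i). Taking $\varphi=F$ with base point $\bar z^S$ gives the first inequality in (iii). The second is convexity. The third holds because the sublevel set is bounded modulo $N_S$. ∎

For $F=E$ we need a sharper bound. Define
$$\sigma_S:=\min\{\|Bz-f\|:z\in\mathbb R^S,\ Az=0\},$$
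and call $S$ *degenerate* if $\sigma=\sigma_S>0$. For given $D,W,P,f$, degenerate sets exist for at most $2^q$ values of $\sigma$.

**Lemma 2.** *On each sublevel set of $E$ in $\mathbb R^S$,*
$$\operatorname{dist}(z,M_S)^m\le c\,(E(z)-\mu_S),$$
*where $m=4$ if $S$ is degenerate and $m=2$ otherwise. If $\sigma\le\sigma_S$, then $M_S$ is a single coset of $N_S$.*

*Proof.* It suffices to work on $V:=\mathbb R^S\cap N_S^\perp$, where $\|Az\|+\|Bz\|$ is a norm. If $\sigma=0$, then $E$ is a strongly convex quadratic on $V$, and both claims follow.

Let $0<\sigma<\sigma_S$ and $\bar z\in M_S\cap V$. If $\|B\bar z-f\|\le\sigma$, then $0=\langle\nabla E(\bar z),\bar z\rangle=\|A\bar z\|^2$, which contradicts $\sigma<\sigma_S$. Hence $E$ is $C^2$ near $\bar z$, and
$$\nabla^2E(\bar z)\succeq A+(1-\sigma/\|B\bar z-f\|)B^\top B$$
is positive definite on $V$. This gives uniqueness in $V$ and local quadratic growth. Compactness extends the bound to the sublevel set.

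Finally, let $\sigma\ge\sigma_S$ and $\sigma>0$, so that $\mu_S=0$. Let $z^\circ$ minimize $\|Bz-f\|$ on $V_0:=V\cap\ker A$, and put $R:=(\sigma^2-\sigma_S^2)^{1/2}$. On $V_0$ we have $\|Bz-f\|^2=\sigma_S^2+\|B(z-z^\circ)\|^2$. Therefore
$$M_S\cap V=\{z\in V_0:\|B(z-z^\circ)\|\le R\},$$
which is a point if $R=0$.

Let $z'$ be the projection of $z$ onto $V_0$. Both $\|z-z'\|$ and $t:=(\|Bz'-f\|-\sigma)_+$ are at most $cE(z)^{1/2}$. For $s:=\|B(z'-z^\circ)\|$ it follows that
$$s^2-R^2\le t(t+2\sigma)\le cE(z)^{1/2}.$$
Moving $z'$ towards $z^\circ$ shows that $\operatorname{dist}(z',M_S)\le c(s-R)_+$. This is at most $cE(z)^{1/2}$ if $R>0$, and at most $cE(z)^{1/4}$ if $R=0$. ∎

## 3. The inertial fixed-point proximity algorithm

We now define the iteration and the condition on its weights.

Let $\alpha\in(0,1]$, $\tau:=\sqrt{2\alpha\beta}$ and $\theta_k\in[0,1]$. Choose $z^0$ and $y^{-1}$ arbitrarily, and put $S_0:=\operatorname{supp}z^0$ and $y^0:=\Pi_C(X^\top z^0)$. The choice of $y^0$ is no restriction, since this relation holds after one step in any case. The algorithm is
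$$\begin{cases}w^k=\alpha Xy^k+(1-\alpha)z^k,\\ \{i:|w_i^k|>\tau\}\subset S_{k+1}\subset\{i:|w_i^k|\ge\tau\},\\ z^{k+1}=\big(w^k+\alpha\theta_kX(y^k-y^{k-1})\big)_{S_{k+1}},\\ y^{k+1}=\Pi_C(X^\top z^{k+1}).\end{cases}\tag{4}$$
For $\alpha<1$, ties may be broken arbitrarily. For $\alpha=1$, an index with $|w_i^k|=\tau$ belongs to $S_{k+1}$ exactly when it belongs to $S_k$. Some rule is needed, since otherwise $z^k$ could oscillate already for $n=q=1$ and $C=\{\tau\}$.

With $\theta_k=0$, (4) is algorithm (13) of [13]. For any weights, a step uses one multiplication by $X$ and one by $X^\top$. For $\alpha=1$, it is an extrapolated projected gradient step on a convex majorant of $J$ that is exact at $y^k$. The idea of choosing a majorant at the unextrapolated point appears in [14,20], with $\sup\theta_k<1$. Extrapolation restricted to a support appears in [19,22].

For $\rho\in(0,1)$ define
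$$\pi_k(\rho):=\prod_{j=0}^{k-1}\max\{\sqrt\alpha\,\theta_j,\rho\}.$$
Our condition, a variant of one used in the convex setting in [1], is
$$\sum_k\pi_k(\rho)<\infty\quad\text{for every }\rho\in(0,1).\tag{H}$$
It holds automatically if $\alpha<1$. If $\alpha=1$, it implies $\sum(1-\theta_k)=\infty$, and it holds whenever $\liminf k(1-\theta_k)>1$. For $\alpha=1$ and positive nondecreasing weights, it is equivalent to $\sum_k\theta_0\cdots\theta_k<\infty$.

The *FISTA weights* [3] are $\theta_0=0$ and $\theta_k=(t_{k-1}-1)/t_k$, where $t_0=1$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. They satisfy $k(1-\theta_k)\to3$ and
$$\theta_2\cdots\theta_k=\frac{t_1}{t_{k-1}^2t_k}=O(k^{-3}).\tag{5}$$

For the analysis we write (4) in terms of an admissible $F$:
$$\begin{gathered}g^k=\nabla F(z^k),\qquad v^k=z^k-g^k,\qquad e^k=v^k-v^{k-1},\\ w^k=z^k-\alpha g^k,\qquad z^{k+1}=(w^k+\alpha\theta_ke^k)_{S_{k+1}},\end{gathered}\tag{6}$$
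with $v^{-1}$ given. Algorithm (4) is the case $F=E$, $v^k=Xy^k$. Unless stated otherwise, the sets in (6) are selected as in (4).

## 4. Convergence analysis

We first prove that the support stabilizes and then study the iteration on a fixed support. In Lemmas 3–5, $F$ is any admissible function. Define
$$\mathcal E_k:=2F(z^k)+2\beta|S_k|+\|e^k\|^2,$$
$$\Gamma_k:=\sum_{i\in S_{k+1}\setminus S_k}\big((w_i^k)^2-\tau^2\big)+\sum_{i\in S_k\setminus S_{k+1}}\big(\tau^2-(w_i^k)^2\big).$$

**Lemma 3.** *For any choice of the sets $S_{k+1}$ in (6),*
$$\mathcal E_k-\mathcal E_{k+1}\ge\big(\|e^k\|^2-\alpha\theta_k^2\|e^k_{S_{k+1}}\|^2\big)+\alpha\|g^k_{S_k}\|^2+\frac{1-\alpha}\alpha\|z^{k+1}-z^k\|^2+\frac{\Gamma_k}\alpha.\tag{7}$$

*Proof.* As functions of $z$, the expressions $\|z-v^k\|^2+\frac{1-\alpha}\alpha\|z-z^k\|^2$ and $\frac1\alpha\|z-w^k\|^2$ differ by a constant. Lemma 1(ii) therefore gives
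$$2F(z^k)-2F(z^{k+1})-\|e^{k+1}\|^2\ge\frac{1-\alpha}\alpha\|z^{k+1}-z^k\|^2+\frac{\|z^k-w^k\|^2-\|z^{k+1}-w^k\|^2}\alpha.$$
Now substitute
$$\|z^k-w^k\|^2=\alpha^2\|g^k_{S_k}\|^2+\|w^k_{S_k^c}\|^2,\qquad\|z^{k+1}-w^k\|^2=\alpha^2\theta_k^2\|e^k_{S_{k+1}}\|^2+\|w^k_{S_{k+1}^c}\|^2,$$
and use $2\beta=\tau^2/\alpha$. ∎

Under the selection rule in (4), every summand of $\Gamma_k$ is nonnegative. Since $F$ is bounded below, $\mathcal E_k$ converges, $F(z^k)$ and $e^k$ are bounded, and all four terms on the right of (7) are summable. In particular,
$$e^k_{S_{k+1}^c}\to0,\qquad g^k_{S_k}\to0,\qquad\Gamma_k\to0,\qquad\sum_k(1-\alpha\theta_k^2)\|e^k\|^2<\infty.\tag{8}$$
Lemma 1(iii), together with $v^k=-g^k$ outside $S_k$, then yields
$$F(z^k)-\mu_{S_k}\to0,\qquad v^k_{S_k^c}-r^{S_k}\to0.\tag{9}$$

**Lemma 4.** *If (H) holds, then $e^k\to0$.*

*Proof.* For $\alpha<1$ this follows from (8). Let $\alpha=1$, so that $w^k=v^k$. Since $\sum(1-\theta_k^2)=\infty$, we have $\liminf\|e^k\|=0$. By (9), every cluster value of $\|e^k\|^2$ has the form $\lim_j\mathcal E_j-2\mu_S-2\beta|S|$. Hence there are only finitely many.

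Suppose that $e^k\not\to0$, and choose $\eta>0$ below all positive cluster values of $\|e^k\|$. There are infinitely many $k$ with $\|e^k\|<\eta\le\|e^{k+1}\|$, and along them $e^k\to0$. Along these indices, (6) and (8) give
$$z^{k+1}-z^k=v^k_{S_{k+1}\setminus S_k}-v^k_{S_k\setminus S_{k+1}}+o(1).\tag{10}$$
The entries of $v^k$ occurring here have modulus $\tau+o(1)$, because $\Gamma_k\to0$. We may thus pass to a subsequence on which $S_k,S_{k+1},S_{k+2}$ are fixed sets, $z^{k+1}-z^k\to d$, and $e^{k+1}\to e$ with $\|e\|\ge\eta$. Lemma 1(i) gives $\|e\|^2\le\langle d,e\rangle$.

Consider an index $i$ with $d_ie_i\ne0$. On $S_{k+1}$ we have $e^{k+1}=\theta_ke^k-g^{k+1}\to0$, so $i\notin S_{k+1}$. By (10), $i\in S_k$, $v_i^k\to-d_i$ and $|d_i|=\tau$. The first limit in (8), at index $k+1$, forces $i\in S_{k+2}$. Thus $i$ contributes to $\Gamma_{k+1}$, and $|v_i^{k+1}|\to\tau$. This means that $|e_i-d_i|=|d_i|$, so $e_i=2d_i$.

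Consequently $\langle d,e\rangle\le\frac12\|e\|^2$. Hence $e=0$, a contradiction. ∎

Call a pair $(S,S')$ with $S\ne S'$ *recurrent* if $(S_k,S_{k+1})=(S,S')$ for infinitely many $k$. Put $\ell_S(v):=\langle r^S,v-r^S\rangle$.

**Lemma 5.** *Assume (H).*

(i) *For large $k$, $\operatorname{supp}z^k=S_k$ and all nonzero entries of $z^k$ have modulus at least $\tau/2$. If $z^{k+1}-z^k\to0$, then $S_k$ is eventually constant.*

(ii) *Let $\alpha=1$ and let $(S,S')$ be recurrent. Then $r^S$ or $r^{S'}$ has an entry of modulus $\tau$. Along the indices at which this pair occurs, $\ell_S(v^k)$ and $\ell_{S'}(v^k)$ tend to zero, and eventually $\ell_S(v^k)>\ell_{S'}(v^k)$.*

*Proof.* For $i\in S_{k+1}$ we have $|z_i^{k+1}|\ge\tau-\|e^k\|$. Together with Lemma 4, this proves (i).

Along the indices in (ii), (9) and $e^{k+1}\to0$ give $v^k_{S^c}\to r^S$ and $v^k_{S'^c}\to r^{S'}$. Hence $\ell_S(v^k)$ and $\ell_{S'}(v^k)$ tend to zero, and $r^S=r^{S'}$ outside the symmetric difference $S\triangle S'$. For large such $k$, the tie rule and $\Gamma_k\to0$ show the following.

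- If $i\in S'\setminus S$, then $|v_i^k|>\tau$, $r_i^S=\tau\operatorname{sign}v_i^k$ and $r_i^{S'}=0$.
- If $i\in S\setminus S'$, then $|v_i^k|<\tau$, $r_i^{S'}=\tau\operatorname{sign}v_i^k$ and $r_i^S=0$.

Therefore
$$\ell_S(v^k)-\ell_{S'}(v^k)=\tau\sum_{i\in S\triangle S'}\big||v_i^k|-\tau\big|>0.\qquad∎$$

The shape of $C$ now rules out recurrent pairs.

**Lemma 6.** *If $F=E$ and (H) holds, then $S_k$ is eventually constant.*

*Proof.* For $\alpha<1$, combine (7) with Lemma 5(i). Let $\alpha=1$. Since $r^S=\Pi_K\bar z^S-\bar z^S$ is orthogonal to $\bar z^S$, we have $\ell_S(v)=\langle r^S,v-\Pi_K\bar z^S\rangle$. The projection inequality gives $\min_K\ell_S=0$. An affine function with minimum zero on $C$ is constant along $\ker P$, and hence
$$\ell_S(Xy)=\langle a_S,Py-f\rangle+\sigma\|a_S\|$$
for some $a_S\in\mathbb R^p$. If $\sigma=0$, every $\ell_S$ vanishes on $K$, and Lemma 5(ii) excludes recurrent pairs.

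Let $\sigma>0$ and let $(S,S')$ be recurrent. Take a cluster point $\xi$ of $Py^k-f$ along the corresponding indices. Then $\|\xi\|\le\sigma$ and $\langle a_S,\xi\rangle=-\sigma\|a_S\|$, so $\sigma a_S=-\|a_S\|\xi$. The same holds for $S'$. Thus
$$\sigma\big(\ell_S(v^k)-\ell_{S'}(v^k)\big)=\big(\|a_S\|-\|a_{S'}\|\big)\big(\sigma^2-\langle\xi,Py^k-f\rangle\big).$$
The last factor is nonnegative, so Lemma 5(ii) gives $\|a_S\|>\|a_{S'}\|$.

After some index, every change of $S_k$ is a recurrent pair and strictly decreases $\|a_{S_k}\|$. This can happen only finitely often. ∎

**Lemma 7.** *Let $F=E$ and assume (H). Suppose that (6) holds with $S_k=S$ for all large $k$, however the sets were selected. Then $z^k\to z^*\in M_S$. Moreover, with $h_k:=2(E(z^k)-\mu_S)$:*

(i) *If $S$ is nondegenerate, there is $\rho\in(0,1)$ with $h_k=O(\pi_k(\rho)^2)$ and $\|z^{k+1}-z^k\|=O(\pi_k(\rho))$.*

(ii) *If $\sqrt\alpha\,\theta_k\le1-a/k$ for some $a>1$ and all large $k$, then $h_k=O(k^{-2})$ and $\|z^k-z^*\|=O(k^{-1/2}+k^{1-a})$.*

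(iii) *If $\sigma=0$ or $\mu_S>0$, then $h_k\to0$ at an R-linear rate.*

*Proof.* All indices below are large. Put $\varepsilon_k^2:=h_k+\|e^k\|^2$. Since $\Gamma_k=0$, (7) gives
$$\varepsilon_{k+1}^2\le\alpha\theta_k^2\|e^k\|^2+h_k-\alpha\|g_S^k\|^2.\tag{11}$$
In particular, the iterates stay in a sublevel set of $E$, and $g_S^k\to0$.

Let $Q$ be the orthogonal projection onto $N_S$. Since $g^k\perp\mathcal L$, we have $Qv^k=Qz^k$. Since $N_S\subset\mathbb R^S$, (6) gives
$$Q(z^{k+1}-z^k)=Qe^{k+1}=\alpha\theta_kQe^k.\tag{12}$$

Suppose that $S$ is nondegenerate. Lemmas 1(iii) and 2 give $\alpha\|g_S^k\|^2\ge(1-\rho^2)h_k$ for some $\rho\in(0,1)$. Hence
$$\varepsilon_{k+1}\le\max\{\sqrt\alpha\,\theta_k,\rho\}\,\varepsilon_k.$$
Also, $z^{k+1}-z^k=\alpha(\theta_ke^k-g^k)_S$ has norm at most $2\varepsilon_k$, by (11). This proves (i) and convergence. It also proves (ii) in this case, because the hypothesis of (ii) gives $\pi_k(\rho)=O(k^{-a})$.

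Suppose that $S$ is degenerate. The same lemmas give $\alpha\|g_S^k\|^2\ge ch_k^{3/2}$, so $h_k\to0$. As $M_S$ is one coset of $N_S$, the sequence $(I-Q)z^k$ converges with error $O(h_k^{1/4})$. By (12) and (H), $Qz^k$ converges too, with error $O(k^{1-a})$ under the hypothesis of (ii). Under that hypothesis, put $b_k:=(1-a/k)^2$. Then (11) yields
$$\varepsilon_{k+1}^2\le b_k\varepsilon_k^2+\max_{h\ge0}\{(1-b_k)h-ch^{3/2}\}\le b_k\varepsilon_k^2+O(k^{-3}).$$
Since $(k+1)^{-2}-b_kk^{-2}=(2a-2+o(1))k^{-3}$, induction gives $\varepsilon_k^2=O(k^{-2})$. This completes (ii).

In (iii) we have $\sigma=0$ or $\sigma<\sigma_S$, so $S$ is nondegenerate and $M_S$ is one coset. For $\alpha<1$ the claim follows from (i). For $\alpha=1$, put $\eta_k:=h_k+\|(I-Q)e^k\|^2$. By (11) and (12), $\eta_{k+1}\le\eta_k-ch_k$. The map $\Pi_K$ is nonexpansive and commutes with translations by $N_S$, so
$$\|(I-Q)e^k\|\le\|(I-Q)(z^k-z^{k-1})\|.$$
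Lemma 2 now gives $h_k+h_{k-1}\ge c\eta_k\ge c\eta_{k+1}$. Therefore $(1+c)\eta_{k+1}\le\eta_{k-1}$ for some $c>0$. ∎

These lemmas yield the main result.

**Theorem 1.** *Let $\sigma\ge0$, $\beta>0$, $\alpha\in(0,1]$ and $\theta_k\in[0,1]$. If $\alpha=1$, assume (H) and use the tie rule of Section 3. Every sequence generated by (4) has the following properties.*

(i) *The quantity*
$$G_k:=\frac{\|z^k-Xy^k\|^2+\alpha\theta_k^2\|y^k-y^{k-1}\|^2}{2\beta}+|S_k|$$
*is nonincreasing. It equals $G(z^k,y^k)$ when all weights vanish.*

(ii) *There is a set $S$ with $\operatorname{supp}z^k=S_k=S$ for all large $k$.*

(iii) *The sequence $(z^k,y^k)$ converges to a local minimizer $(z^*,y^*)$ of (2), and $G(z^k,y^k)\to G(z^*,y^*)$.*

(iv) *Let $\alpha=1$, and fix the weights, the initial point and all data other than $\beta$. For every $\beta$ outside a countable set, $y^*$ is a local minimizer of (1).*

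*Proof.* By (7),
$$2\beta G_k=\mathcal E_k-(1-\alpha\theta_k^2)\|e^k\|^2\ge\mathcal E_{k+1}\ge2\beta G_{k+1},$$
which is (i). Lemmas 5(i) and 6 give (ii).

By Lemmas 7 and 5(i), $z^k\to z^*\in M_S$ and $\operatorname{supp}z^*=S$. Hence $y^k\to y^*=\Pi_C(X^\top z^*)$, and for large $k$, (3) gives
$$G(z^k,y^k)-G(z^*,y^*)=h_k/(2\beta).\tag{13}$$
Every $z$ sufficiently near $z^*$ satisfies $\operatorname{supp}z\supset S$ and $E(z)>E(z^*)-\beta$. If $\operatorname{supp}z=S$, then $E(z)\ge E(z^*)$. Otherwise $\|z\|_0\ge|S|+1$. In both cases (3) gives $G(z,y)\ge G(z^*,y^*)$ for all $y$. This proves (iii).

For (iv), note that the recursion does not involve $\beta$ once the sequence $(S_k)$ is given. There are only countably many eventually constant sequences of sets, and hence only countably many possible limits $y^*$. Exclude those $\beta$ for which one of these limits has $(Xy^*)_i^2=2\beta$ for some $i$.

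For any remaining $\beta$, the selection rule gives $|(Xy^*)_i|>\tau$ on $S$ and $|(Xy^*)_i|<\tau$ outside $S$. Thus, for $y\in C$ near $y^*$,
$$2\beta(J(y)-|S|)=\|(Xy)_{S^c}\|^2\ge2E((Xy)_S)\ge2\mu_S=\|Xy^*-z^*\|^2\ge\|(Xy^*)_{S^c}\|^2.$$
The last expression equals $2\beta(J(y^*)-|S|)$. ∎

**Theorem 2.** *Under the hypotheses of Theorem 1, put $\Delta_k:=G(z^k,y^k)-G(z^*,y^*)$ and $d_k:=\|z^k-z^*\|+\|y^k-y^*\|$. The following bounds hold, with constants that may depend on the data and the run.*

| Parameters | $S$ nondegenerate | Any $S$ |
|---|---|---|
| $\sup_k\alpha\theta_k^2<1$ | $\Delta_k$ and $d_k$ decay R-linearly | $\Delta_k=O(k^{-2})$, $d_k=O(k^{-1/2})$ |
| $\alpha=1$, FISTA weights | $\Delta_k=O(k^{-6})$, $d_k=O(k^{-2})$ | $\Delta_k=O(k^{-2})$, $d_k=O(k^{-1/2})$ |

*If $\sigma=0$ or $z^*\ne Xy^*$, then $\Delta_k$ decays R-linearly for all weights satisfying (H).*

*Proof.* Combine Lemma 7 with (5) and (13), using $\|y^k-y^*\|\le\|z^k-z^*\|$ and $2\mu_S=\|z^*-Xy^*\|^2$. ∎

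## 5. Connection to existing algorithms

This section applies the analysis to the accelerated scheme of [13] and to hard thresholding with more general losses.

### 5.1. The FISTA-like scheme

Let $H_\tau$ be hard thresholding at level $\tau$, with arbitrary choices at ties. Algorithm 1 of [13] is
$$z^{k+1}\in H_\tau\big(w^k+\alpha\theta_kX(y^k-y^{k-1})\big),\qquad y^{k+1}=\Pi_C(X^\top z^{k+1}),\tag{14}$$
with the FISTA weights. It has the form (6) with $S_k=\operatorname{supp}z^k$. However, $\Gamma_k$ may now be negative, so a different potential is needed.

**Theorem 3.** *If $0<\alpha\le4/7$ and $\theta_k\in[0,1]$, then Theorem 1(ii), (iii) and the first row of the table in Theorem 2 hold for (14).*

*Proof.* By Lemma 7 and the proof of Theorem 1(iii), it suffices to show that the support changes finitely often. Put $\delta:=1-\alpha$. Let $\nu:=1$ if $\alpha<1/2$, and $\nu:=3/2$ otherwise. Then $\nu(\delta^2+\alpha^2)<1$. For $\theta\in[0,1]$ define
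$$U(\theta):=\alpha^2\Big(1+\theta^2+\frac{\nu(\delta-\alpha\theta^2)^2}{1-\nu(\delta^2+\alpha^2\theta^2)}\Big),\qquad V(\theta):=\frac{(\delta-\alpha\theta)^2}2+\frac{(\delta+\alpha\theta)^2}{4\nu-2}.$$
The function $U$ is convex in $\theta^2$ and $V$ is convex in $\theta$, so their maxima $\bar U,\bar V$ occur at endpoints. For $\alpha<1/2$ we find $\bar U=\alpha/(2\delta)$ and $\bar V=1-2\alpha\delta$. For $1/2\le\alpha\le4/7$, with $s:=2\alpha-1\le1/7$, we find
$$\bar U=\frac{2\alpha^2}{1-3s^2}\le\frac{16}{23},\qquad\bar V=\frac14+\frac{s^2}2\le\frac{51}{196}.$$
In both cases $\bar U+\bar V<1$. Choose $b$ with $\tau^2/(1-\bar V)<b<\tau^2/\bar U$, and define
$$\phi(z,v):=\begin{cases}v^2,&z=0,\\ \nu(v-z)^2+b,&z\ne0.\end{cases}$$

Fix $k\ge1$ and $i$. Abbreviate $z_i^k,z_i^{k+1},v_i^k,e_i^k,\theta_k$ by $z,z',v,e,\theta$, and put $x:=v-z$. The number being thresholded is $\tilde w=v-(\delta x-\alpha\theta e)$. We estimate
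$$\Lambda_{k,i}:=\phi(z,v-e)-\phi(z',v)+2xe$$
in four cases.

*Case $z=z'=0$.* Here $\Lambda_{k,i}=e^2$.

*Case $z\ne0$, $z'\ne0$.* Here
$$\Lambda_{k,i}=\nu(1-\delta^2)x^2+2(1-\nu+\nu\alpha\delta\theta)xe+\nu(1-\alpha^2\theta^2)e^2\ge0.$$
Indeed, for $\nu=1$ the determinant is $1-\delta^2-\alpha^2\theta^2>0$. For $\nu=3/2$ the product of the diagonal entries exceeds $1$, while the off-diagonal entry has modulus at most $1/2$.

*Case $z=0$, $z'\ne0$.* Here $\Lambda_{k,i}+b=v^2+e^2-\nu(\delta v-\alpha\theta e)^2$ is a positive definite form in $(v,e)$. With respect to it, the functional $\tilde w=\alpha(v+\theta e)$ has squared dual norm $U(\theta)$. Since $|\tilde w|\ge\tau$, we get $\Lambda_{k,i}\ge\tau^2/\bar U-b>0$.

*Case $z\ne0$, $z'=0$.* Here $\Lambda_{k,i}=R+b-v^2$, where $R:=\frac12(x+e)^2+(\nu-\frac12)(x-e)^2$. The Cauchy–Schwarz inequality gives $(\delta x-\alpha\theta e)^2\le\bar VR$, and then $v^2\le\tilde w^2/(1-\bar V)+R$. Since $|\tilde w|\le\tau$, we get $\Lambda_{k,i}\ge b-\tau^2/(1-\bar V)>0$.

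Put $\Phi_k:=\sum_i\phi(z_i^k,v_i^{k-1})\ge0$. The projection inequality gives $\langle v^k-z^k,e^k\rangle\le0$, so $\sum_i\Lambda_{k,i}\le\Phi_k-\Phi_{k+1}$. Hence $\Phi_k$ is nonincreasing and drops by a fixed positive amount at every change of support. ∎

Algorithm 2 of [13] changes $\beta$ only finitely often and has weights in $[0,1]$. It therefore also converges for $\alpha\le4/7$. The experiments in [13] use $\alpha=0.99$, and at that value the order of the two operations matters.

**Proposition 1.** *For $\alpha=0.99$ there are data with $\sigma=0$ and a constant weight $\theta\in(0,1)$ for which (14) has an orbit of period $12$.*

*Proof.* Let $\psi:=\pi/6$, $\tau:=1.005$ and $Y:=0.06-3\mathrm i$. Put
$$p_k:=1+\tfrac16\operatorname{Re}(Y\mathrm e^{\mathrm ik\psi})=1+0.01\cos k\psi+0.5\sin k\psi.$$
Define a $12$-periodic sequence by $\zeta_k=0$ for $6\le k\le11$ and $\zeta_k=0.01\zeta_{k-1}+p_k$ for $0\le k\le5$. To three decimals,
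$$(\zeta_0,\dots,\zeta_5)=(1.010,\ 1.269,\ 1.451,\ 1.515,\ 1.443,\ 1.256).$$
Also $0<0.01\zeta_5+p_6<1.003$, and $0<p_k<1$ for $7\le k\le11$. Hence $\zeta_k=H_\tau(0.01\zeta_{k-1}+p_k)$ for all $k$.

The number $Z:=\sum_{k=0}^5\zeta_k\mathrm e^{-\mathrm ik\psi}$ lies within $0.01$ of $1.025-5.283\mathrm i$. Thus $\mathrm e^{\mathrm i\psi}Y/Z$ has modulus below $0.6$ and argument between $19^\circ$ and $21^\circ$. The number $1+\theta-\theta\mathrm e^{-\mathrm i\psi}$ has modulus at least $1$, and its argument runs from $0$ to more than $23^\circ$ as $\theta$ runs from $0$ to $1$. So there are $\theta,\lambda\in(0,1)$ with
$$\alpha\lambda(1+\theta-\theta\mathrm e^{-\mathrm i\psi})Z=\mathrm e^{\mathrm i\psi}Y.$$

Take $n=3$, $W=I$, $P=(0,0,1)$ and $f=\sqrt{24}/\alpha$. Let the first twelve rows of $D$ be
$$\big(\sqrt{\lambda/6}\cos j\psi,\ \sqrt{\lambda/6}\sin j\psi,\ 1/\sqrt{24}\big),\qquad0\le j\le11,$$
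followed by $m$ copies of $m^{-1/2}\operatorname{diag}(\sqrt{1-\lambda},\sqrt{1-\lambda},\sqrt{1/2})$. Then $D^\top D=I$.

Set $z_j^k=\zeta_{k-j}$ on the first twelve coordinates and $z_j^k=0$ on the others. For $y^k=\Pi_C(D^\top z^k)$ we have $y_1^k+\mathrm iy_2^k=\sqrt{\lambda/6}\,Z\mathrm e^{\mathrm ik\psi}$ and $y_3^k=f$. It follows that
$$\alpha\big(D(y^k+\theta(y^k-y^{k-1}))\big)_j=p_{k+1-j},\qquad0\le j\le11.$$
The other entries are $O(m^{-1/2})$ and are thresholded to zero when $m$ is large. Hence (14) holds for all $k$. ∎

### 5.2. Accelerated iterative hard thresholding

Consider the minimization of $F_0(z)+\lambda\|z\|_0$ with $\lambda>0$. Assume that $F_0$ is convex with an $L$-Lipschitz gradient, is invariant along a subspace, and is coercive on its orthogonal complement. Every least squares loss qualifies. Unlike the methods of [2,15,22], the following one never rejects or recomputes a step.

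**Theorem 4.** *Run (6) with $F=\gamma F_0$, $\beta=\gamma\lambda$, $\alpha=1$, the FISTA weights and the selection rule of Section 3. Suppose that $0<\gamma<1/L$, or that $\gamma=1/L$ and $\lambda$ lies outside a finite set determined by $F_0$ and $L$. Then $S_k$ is eventually constant, and $z^k$ and $x^k:=v^k_{S_{k+1}}$ converge to the same local minimizer of $F_0+\lambda\|\cdot\|_0$. The objective values at $x^k$ converge at the rate $O(k^{-2})$.*

*Proof.* If $\gamma L<1$, then $(1-\gamma L)\|z^{k+1}-z^k\|\le\|e^{k+1}\|\to0$ by Lemma 4, and Lemma 5(i) applies. If $\gamma L=1$, exclude the finitely many $\lambda$ for which some $r^S$ has an entry of modulus $\sqrt{2\gamma\lambda}$, and apply Lemma 5(ii). In either case, for large $k$,
$$S_k=S,\qquad x^k=z^k-\nabla F(z^k)_S,\qquad z^{k+1}=x^k+\theta_k(x^k-x^{k-1}).$$
This is Nesterov's method on $\mathbb R^S$. We finish with the argument of Jang and Ryu [10] (see also [5]), included because this phase need not start at rest.

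Put $\xi^k:=t_{k-1}x^k-(t_{k-1}-1)x^{k-1}$. The one-step estimate [3, Lemma 4.1] states that, for each $\bar x\in M_S$,
$$2t_{k-1}^2(F(x^k)-\mu_S)+\|\xi^k-\bar x\|^2$$
is nonincreasing during this phase. Hence $F(x^k)-\mu_S=O(k^{-2})$ and $\xi^k$ is bounded. The identity
$$x^k=(1-t_{k-1}^{-1})x^{k-1}+t_{k-1}^{-1}\xi^k$$
shows that $x^k$ is bounded as well.

Let $x',x''\in M_S$ be cluster points of $x^k$. Subtracting the two convergent energies shows that $\langle\xi^k,x'-x''\rangle$ converges. Since $\sum t_k^{-1}=\infty$, the identity above shows that $\langle x^k,x'-x''\rangle$ converges too. Therefore $x'=x''$, and $x^k$ and $z^k$ have a common limit. Its entries on $S$ have modulus at least $\tau$, and local minimality follows as in Theorem 1(iii). ∎

## 6. Sharpness

Four small examples mark the limits of Theorems 1 and 2. In each, $W=I$, and $y^{-1}=y^0$ unless stated otherwise.

**Proposition 2.** *For iteration (4):*

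(i) *For every $\alpha>1$ and all weights, convergence can fail.*

(ii) *For $\alpha=1$ and all positive nondecreasing weights in $(0,1]$ that violate (H), convergence can fail.*

(iii) *For every $\alpha<1$, the conclusion of Theorem 1(iv) can fail on an interval of values of $\beta$.*

(iv) *For zero weights and every $\alpha\in(0,1]$, the orders $\Delta_k\asymp k^{-2}$ and $d_k\asymp k^{-1/2}$ are attained.*

*Proof.* (i) Take $n=q=1$, $D=1$, $C=\{1\}$ and $z^0=0$. If $\alpha<3$ and $\alpha|2-\alpha|<\tau<\alpha$, then $z^k$ alternates between $0$ and $\alpha$. If $\alpha\ge3$ and $\tau<\alpha$, then $z^k=1-(1-\alpha)^k$.

(ii) Take $D=I_2$, $C=\{0\}\times\mathbb R$, $\tau=1$, $z^0=(0,2)$ and $y^{-1}=(0,1)$. Then $y_2^{k+1}-y_2^k=\theta_0\cdots\theta_k$, so $y_2^k\to\infty$.

(iii) Let $D$ be orthogonal with first column $(1,2)^\top/\sqrt5$, and take $P=(1,0)$, $f=\sqrt5$, $\sigma=0$ and $z^0=0$. Then $K=\{v:v_1+2v_2=5\}$. For $\max\{1/2,2\alpha\}<\beta<2$, the iteration stays at $z=0$, $v=Xy=(1,2)$. Near this point of $K$ we have $J=1+v_1^2/(2\beta)$, which is not locally minimal there.

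(iv) Take $D=P=I_2$, $f=(2,1)$, $\sigma=\tau=1$ and $z^0=(3,0)$. Then $z^k=(2+s_k,0)$, where $s_0=1$ and
$$s_{k+1}=s_k-\alpha s_k\big(1-(1+s_k^2)^{-1/2}\big).$$
Hence $s_k\downarrow0$ and $s_{k+1}^{-2}-s_k^{-2}\to\alpha$. Thus $s_k\sim(\alpha k)^{-1/2}$ and $2\beta\Delta_k=(\sqrt{1+s_k^2}-1)^2\sim(2\alpha k)^{-2}$. ∎

## 7. Conclusion

Selecting the support before extrapolating extends the convergence theorem of [13] to the sharp range $0<\alpha\le1$, with the FISTA weights and no restart. At $\alpha=1$, for all but countably many $\beta$, the limit is also a local minimizer of the envelope model. The rates are asymptotic, and we give no bound on the time of the last change of support. For the original order of operations, convergence is proved only for $\alpha\le4/7$. Our cycle at $\alpha=0.99$ uses a constant weight and a specially constructed frame, so it does not determine the exact range for that scheme with the FISTA weights.
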